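# A short convergence proof for a direct variational method: regular extremals, convex Lagrangians and local schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $y$ be a $C^2$ extremal of $\int L(t,x,\dot x)\,dt$, with $L\ge0$ of class $C^2$, and let $Y_h$ solve a stable and consistent discretization. Levin, Nediak and Ben-Israel assert that some power of the maximum error is $O(h)$. We prove this by one minimization if $y$ is regular or $L$ is convex. A weighted estimate removes both restrictions for local schemes, and the higher-order theorem needs none of the three. An example shows that the consistency lemma of the original proof is false, as is the exponent derived from it. A second example, with $L$ unbounded below, does not converge at all. The first-order case in which $L\ge0$ and all three restrictions fail is left open.

## 1. Introduction

The direct method of Levin, Nediak and Ben-Israel [8] replaces the problem

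$$\int_{\tau_0}^{\tau_1}L(t,x,\dot x)\,dt\to\min,\qquad x(\tau_0)=x_0,\quad x(\tau_1)=x_1, \tag{1}$$

by the search for a stationary point $Y_h$ of a Riemann sum, in which a matrix $A$ takes the place of $d/dt$. Their main result [8, Theorem 1] says that, under conditions (P1)–(P3) of §4, there is an exponent $s'>0$ with

$$\|Y_h-P_hy\|^{s'}\le Ch. \tag{2}$$

Here $P_hy$ is the extremal sampled on the grid. The argument in [8] takes $s'$ to be the stability exponent $s$.

That argument rests on [8, Lemma 2], which says that $P_hy$ satisfies the discrete equations up to $O(h)$. Its proof multiplies an $O(h)$ remainder by $A^T$, whose entries have size $1/h$, and treats the product as $O(h)$. Example 1 below shows that the lemma is false, and that (2) can fail with $s'=s$.

We do not estimate the residual of $P_hy$. Instead, we minimize a penalized Taylor remainder of $L$. The minimizer gives a nearby point whose residual is known exactly, and stability is applied there. For $L\ge0$ of class $C^2$ and $y\in C^2$, this proves (2) in each of the following cases.

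| Case | Exponent $s'$ |
|---|---|
| $y$ regular ($L_{vv}$ nonsingular along $y$), Euler scheme | $s$ |
| $y$ regular or $L$ convex in $(x,v)$, any scheme | $2s$, sharp for $s=1$ |
| Any such $L$ and $y$, local (for instance banded) scheme | $4s$ |

The basic proof occupies §§3–4. In §5 we treat local schemes and prove the higher-order result [8, Theorem 2], for orders $\nu\ge2$ and $y\in C^{\nu+1}$, with exponent $2s$ and none of these restrictions.

**One case of the printed first-order statement is not settled here:** a singular extremal, a nonconvex Lagrangian and a nonlocal scheme, occurring together. Example 2 shows that (P1)–(P3) alone do not then imply convergence. A proof would have to use the global nonnegativity or sum-of-squares form of $L$, which the argument in [8] never invokes.

Applying stability to a corrected solution is an established device; see Strang [10] and the work on supraconvergence [2, 4, 7]. Our correction is a proximal step in the sense of Moreau [9], applied to an excess function of Weierstrass type. First-order estimates for the Euler scheme under coercivity assumptions are known in optimal control [3]. The convexity argument in Lemma 2 is a variant of results of Ball [1] and of Griewank, Jongen and Kwong [6], and uses Ekeland's penalization [5]. None of these results is assumed below.

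## 2. Discretization Scheme

Put $h=(\tau_1-\tau_0)/N$, $t_k=\tau_0+kh$ and $\mathcal I=\{1,\dots,N-1\}$, and let $\mathcal I\subseteq\mathcal J\subset\{0,\dots,N\}$. Grid functions take values in $\mathbb R^p$. We write $P_hx=(x(t_k))$, with a superscript when $k$ is restricted to $\mathcal I$ or $\mathcal J$.

The norm $\|\cdot\|$ is the largest absolute value of an entry, and $|\cdot|$ is the Euclidean norm, with no factor of $h$. Constants $C$ are independent of $h$, which is always sufficiently small.

**Definition 1.** A *scheme* is a family of $|\mathcal J|\times(N+1)$ matrices $A=(a_{kl})$. Let $A^{\mathcal I}$ consist of the columns indexed by $\mathcal I$. The scheme has *order* $\nu$ if, for each $x\in C^{\nu+1}$,

$$\|AP_hx-P_h^{\mathcal J}\dot x\|=O(h^\nu),\qquad \|(A^{\mathcal I})^TP_h^{\mathcal J}x+P_h^{\mathcal I}\dot x\|=O(h^\nu). \tag{3}$$

It is *local* if the numbers $|a_{kl}|(1+|k-l|)$ have sum at most $C/h$ in every row and every column.

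Banded schemes with entries $O(1/h)$ are local. In particular, the Euler scheme

$$(DZ)_k=(Z_{k+1}-Z_k)/h,\qquad 0\le k<N,$$

is local, and it has order 1.

## 3. The Discretized Problem

Let $L(t,x,v)$ be $C^2$. For $Z$ with $Z_0=x_0$ and $Z_N=x_1$, set

$$S(Z)=\sum_{k\in\mathcal J}L(t_k,Z_k,(AZ)_k),\qquad B_h=\nabla S,$$

where the gradient is taken in the interior values. The discrete equation of [8] is $B_h(Y_h)=0$. In [8], $L$ is a sum of squares. We use only the consequence $L\ge0$, and only in §5.

Let $y$ be a $C^2$ solution of the Euler–Lagrange problem for (1). This regularity is implicit in [8], where (3) is applied to $y$. The momentum $q=L_v(t,y,\dot y)$ satisfies $\dot q=L_x(t,y,\dot y)$, so it too is $C^2$. Put

$$U=P_hy,\qquad \zeta=AU-P_h^{\mathcal J}\dot y,\qquad \rho=P_h^{\mathcal I}\dot q+(A^{\mathcal I})^TP_h^{\mathcal J}q.$$

For a scheme of order 1, both $\|\zeta\|$ and $\|\rho\|$ are $O(h)$.

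Define the Taylor remainder

$$E_k(w,z)=L(t_k,y(t_k)+w,\dot y(t_k)+z)-L(t_k,y(t_k),\dot y(t_k))-\dot q(t_k)\cdot w-q(t_k)\cdot z.$$

From now on, $W$ is a grid function with $W_0=W_N=0$, and $z_k=\zeta_k+(AW)_k$. For $\lambda\ge1$, let

$$G(W)=\sum_{k\in\mathcal J}E_k(W_k,z_k)+\lambda|W|^2 .$$

Collecting the linear terms gives

$$G(W)=S(U+W)-\langle\rho,W\rangle+\lambda|W|^2+\text{const}. \tag{4}$$

By Taylor's theorem,

$$G(0)\le C|\zeta|^2\le CNh^2=O(h). \tag{5}$$

## 4. Convergence to the Solution of the Euler–Lagrange Equation

The hypotheses of [8] are as follows.

**(P1) Existence and uniqueness.** The Euler–Lagrange problem has exactly one solution $y$, and for small $h$ the discrete problem has exactly one solution $Y_h$.

**(P2) Stability.** For some $s,\gamma>0$ independent of $h$, all $Z,Z'$ with the prescribed end values satisfy
$$\|Z-Z'\|^s\le\gamma\|B_h(Z)-B_h(Z')\|.$$

**(P3) Consistency.** The scheme has order 1.

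Since $B_h$ is $C^1$, letting $Z'\to Z$ in (P2) shows that $s\ge1$.

**Lemma 1.** *Assume (P1) and (P2). If $\nabla G(W)=0$ and $\|W\|\le1$, then*
$$\|Y_h-P_hy\|^s\le C(\|\rho\|+\lambda\|W\|).$$

*Proof.* By (4), $B_h(U+W)=\rho-2\lambda W$. Hence (P2) gives
$$\|Y_h-U-W\|^s\le\gamma(\|\rho\|+2\lambda\|W\|).$$
Now use the triangle inequality and $\|W\|^s\le\|W\|$. ∎

**Theorem 1 (Convergence).** *Let $L$ and $y$ be $C^2$, and assume (P1)–(P3). Suppose that either*

*(a) $L_{vv}(t,y(t),\dot y(t))$ is positive definite on $[\tau_0,\tau_1]$, or*

*(b) $L$ is convex in $(x,v)$.*

*Then*
$$\|Y_h-P_hy\|^{2s}\le Ch.$$
*For the Euler scheme in case (a), $\|Y_h-P_hy\|^{s}\le Ch$.*

*Proof.* (a) By Taylor's theorem and Young's inequality, there are $c,\delta>0$ and $\lambda\ge1$, independent of $h$ and $k$, such that

$$E_k(w,z)+\lambda|w|^2\ge c(|w|^2+|z|^2)\qquad\text{for }|w|,|z|\le\delta .$$

Minimize $G$ over the compact set on which all $|W_k|,|z_k|\le\delta$. This set contains $0$, so by (5) a minimizer satisfies

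$$c(|W|^2+|z|^2)\le G(W)\le G(0)\le Ch. \tag{6}$$

Thus no constraint is active for small $h$, and $\nabla G(W)=0$. Since $\|W\|\le C\sqrt h$, Lemma 1 gives the first estimate.

For the Euler scheme, $W_k=h\sum_{j<k}(z_j-\zeta_j)$. Then (6) gives $\|W\|\le h\sqrt N(|z|+|\zeta|)\le Ch$, and Lemma 1 gives the second estimate.

(b) Here $E_k\ge0$. With $\lambda=1$ we have $G(W)\ge|W|^2$. So $G$ has a global minimizer, which satisfies $|W|^2\le G(0)\le Ch$, and Lemma 1 applies. ∎

## 5. Generalizations

We first show that, for $L\ge0$, condition (a) is equivalent to regularity of $y$.

**Lemma 2.** *If $L\ge0$ is $C^2$ and (P2), (P3) hold, then $L_{vv}$ is positive semidefinite everywhere.*

*Proof.* Fix $h$ and regard $S\ge0$ as a function of the interior values. By (P2), $B_h$ is injective, and $|B_h(X)|\to\infty$ as $|X|\to\infty$.

Given $Z\ne0$, put $\eta=(2S(Z)+1)/|Z|$ and let $X$ minimize $S(X)+\eta|X-Z|$. Then $|X-Z|\le|Z|/2$ and $|B_h(X)|\le\eta$. Hence $S(Z)/|Z|\to\infty$ as $|Z|\to\infty$.

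For every $Z$, the function $S-\langle B_h(Z),\cdot\rangle$ therefore attains its minimum. By injectivity it does so at $Z$. Thus $S$ lies above its tangent planes and is convex.

By (3), $hS(P_hx)\to\int L(t,x,\dot x)\,dt$ for each $C^2$ curve with the prescribed ends. The integral is therefore convex on these curves, and its second variation is nonnegative.

Take the variation $\varepsilon\varphi((t-t_*)/\varepsilon)e$, with $t_*$ interior, $e\in\mathbb R^p$ and $\varphi$ a smooth bump. Divide the second variation by $\varepsilon$ and let $\varepsilon\to0$. This gives $e^TL_{vv}(t_*,x(t_*),\dot x(t_*))e\ge0$. The values $x(t_*)$ and $\dot x(t_*)$ are arbitrary, and the endpoints follow by continuity. ∎

A larger penalty now replaces conditions (a) and (b). We use Schur's test: a matrix whose absolute row and column sums are at most $R$ has Euclidean operator norm at most $R$.

**Lemma 3.** *Let $L\ge0$ and $y$ be $C^{\nu+1}$. Assume (P2), (P3), and that the scheme has order $\nu\ge1$. For each sufficiently large constant $K$, the function $G$ with $\lambda=K/h$ has a stationary point satisfying*
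$$|W|\le Ch^\nu,\qquad |z|\le C,$$
*where $C$ does not depend on $K$.*

*Proof.* By the uniform boundedness principle, the errors in (3) are at most $Ch^\nu\|x\|_{C^{\nu+1}}$. Grid data bounded by 1 can be interpolated by disjoint bumps of width $h$, with $P_h\dot x=0$ and $\|x\|_{C^{\nu+1}}\le Ch^{-\nu-1}$. So the absolute row and column sums of $A^{\mathcal I}$ are $O(1/h)$, and

$$|AW|\le C|W|/h. \tag{7}$$

By Lemma 2, $E_k$ is convex in $z$. For $|w|\le1$ and all $z$, it follows that

$$E_k(w,z)\ge E_k(w,0)+\partial_zE_k(w,0)\cdot z\ge-C|w|^2-C|w||z|.$$

Combined with (7), this gives $G(W)\ge|W|^2/h-|\zeta|^2$ when $K$ is large and all $|W_k|\le1$. A minimizer of $G$ on that set satisfies

$$|W|^2\le h\bigl(G(0)+|\zeta|^2\bigr)\le Ch|\zeta|^2\le Ch^{2\nu}.$$

It is therefore interior, and hence stationary. The bound on $z$ follows from (7). ∎

**Theorem 2 (Higher order).** *Let $\nu\ge2$, and let $L\ge0$ and $y$ be $C^{\nu+1}$. If (P1)–(P3) hold and the scheme has order $\nu$, then*
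$$\|Y_h-P_hy\|^{2s}\le Ch^{2\nu-2}\le Ch^\nu .$$

*Proof.* Since $\dot q=L_x(t,y,\dot y)\in C^\nu$, we have $\|\rho\|=O(h^\nu)$. Lemma 3 gives $\lambda\|W\|=O(h^{\nu-1})$. Apply Lemma 1. ∎

Here (P3) follows from order $\nu$. Indeed, extend $x\in C^2$ and mollify it at scale $h$ with an even kernel. This changes $x$ by $O(h^2)$ and $\dot x$ by $O(h)$, and the result has $C^{\nu+1}$ norm $O(h^{1-\nu})$. The bounds in the first paragraph of the proof of Lemma 3, which use only order $\nu$, then give (3) with error $O(h)$.

For $\nu=1$, we localize Lemma 3 by a weighted estimate of Caccioppoli type.

**Theorem 3 (Local schemes).** *Let $L\ge0$ and $y$ be $C^2$. If (P1)–(P3) hold and the scheme is local, then*
$$\|Y_h-P_hy\|^{4s}\le Ch.$$

*Proof.* Take $W$ from Lemma 3 and fix $j\in\mathcal I$. Put

$$\omega_k=(1+\sqrt h\,|k-j|)^{-1},\qquad |X|_\omega^2=\sum_k\omega_k^2|X_k|^2,\qquad V_k=\omega_k^2W_k .$$

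Define $r$ by $(AV)_k=\omega_k^2(z_k+r_k)$. Then

$$\omega_k(r_k+\zeta_k)=\sum_la_{kl}\Bigl(\frac{\omega_l}{\omega_k}-\frac{\omega_k}{\omega_l}\Bigr)\omega_lW_l .$$

We have $\omega_k/\omega_l\le1+\sqrt h|k-l|$, so the bracket has modulus at most $2\sqrt h|k-l|$. Locality and Schur's test give

$$|z|_\omega\le|\zeta|_\omega+Ch^{-1}|W|_\omega,\qquad |r|_\omega\le|\zeta|_\omega+Ch^{-1/2}|W|_\omega . \tag{8}$$

The points $(W_k,z_k)$ lie in a fixed bounded set. At these points,

$$\partial_wE_k=O(|W_k|+|z_k|),\qquad \partial_zE_k=M_kz_k+O(|W_k|),$$

where $M_k=\int_0^1L_{vv}(t_k,y(t_k),\dot y(t_k)+\theta z_k)\,d\theta$ is bounded and positive semidefinite. Completing the square gives $M_kz_k\cdot(z_k+r_k)\ge-C|r_k|^2$.

The equation $\langle\nabla G(W),V\rangle=0$ and (8) now yield

$$\frac{2K}{h}|W|_\omega^2\le C|W|_\omega\bigl(|W|_\omega+|z|_\omega+|r|_\omega\bigr)+C|r|_\omega^2\le\frac{C}{h}|W|_\omega^2+C|\zeta|_\omega^2 .$$

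The constants do not depend on $K$, so we may fix $K$ large enough to absorb the first term on the right. Since $\sum\omega_k^2\le Ch^{-1/2}$, we obtain

$$|W_j|^2\le|W|_\omega^2\le Ch|\zeta|_\omega^2\le Ch^{5/2}.$$

Thus $\lambda\|W\|\le Ch^{1/4}$, and Lemma 1 finishes the proof. ∎

## 6. Examples

Both examples have $p=1$, interval $[0,1]$, end values $0$ and $1$, and

$$L=M(x-t)^2+\chi(t)(v-1)^2-b(t)(x-t)(v-1).$$

Here $\chi$ is smooth, $0\le\chi\le1$, $b=1-\chi$ and $M=1+\max|\dot\chi|$. For $\xi=y-t$, the Euler–Lagrange equation is $\frac{d}{dt}(\chi\dot\xi)=(M+\dot b/2)\xi$. Multiplying by $\xi$ and integrating shows that $y(t)=t$ is the only solution.

Let $\psi$ equal $(1,-2,1)/\sqrt6$ at the nodes $1,2,3$. Let $\sigma$ consist of as many disjoint consecutive blocks $(1,-2,1)$ as fit in the nodes of $(\frac12,1)$. Both vectors vanish elsewhere. Put $n=|\sigma|^2$, so that $nh\to1$.

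Let $\Pi$ be the orthogonal projection onto $\{\psi,\sigma\}^\perp$, on any of our index sets. It is bounded in $\|\cdot\|$ uniformly in $h$. With $\mathcal J=\{0,\dots,N-1\}$, define

$$AZ=\Pi D\Pi Z+\langle\psi,Z\rangle(m\sigma+\mu\psi)+hZ_N\sigma . \tag{9}$$

**Example 1 (The exponent $2s$ is needed).** Take $\chi\equiv1$, $m=\sqrt h$ and $\mu=0$. Then $L=(x-t)^2+(v-1)^2$ is a sum of squares satisfying (a) and (b). Conditions (P1)–(P3) hold with $s=1$, but

$$\|Y_h-P_hy\|\sim\sqrt{h/6}.$$

By (P2), $\|B_h(P_hy)\|$ is not $O(h)$, contrary to [8, Lemma 2].

**Example 2 (No convergence).** Take $\chi=0$ on $[0,\frac14]$, $\chi=1$ on $[\frac13,1]$, $m=1$ and $\mu=n$. Conditions (P1)–(P3) hold with $s=1$, but

$$\|Y_h-P_hy\|\to\frac{2}{\sqrt6\,M}.$$

As in the harmonic oscillator example of [8], $1+L$ is positive near the extremal but unbounded below.

We verify the two examples together.

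*Consistency.* For $x\in C^2$ we have $\langle\psi,P_hx\rangle=O(h^2)$ and $\langle\sigma,P_hx\rangle=O(h)$. For $\dot x\in C^1$ the corresponding bounds are $O(h)$ and $O(1)$. Hence, in the maximum norm,

$$\Pi P_hx=P_hx+O(h^2),\qquad \Pi P_h\dot x=P_h\dot x+O(h).$$

So $\Pi D\Pi$ inherits both parts of (3) from $D$. The other terms in (9) contribute $O(h)$ to each part, because $m\le1$ and $\mu=O(1/h)$.

*The discrete solution.* Write $W=\varepsilon\psi+\beta\sigma+u$ with $u=\Pi u$, and put $g=\Pi Du$. Since $\chi$ is constant on each of the supports of $\psi$ and $\sigma$, multiplication by $\chi$ commutes with $\Pi$. Expanding and summing by parts gives

$$S(U+W)=(M-\mu)\varepsilon^2+n(h+m\varepsilon)^2+Mn\beta^2+Q(u),$$

where

$$Q(u)=\sum_{k\in\mathcal I} c_ku_k^2+\sum_{k\in\mathcal J}\Bigl(\chi_kg_k^2+\frac h2b_k(Du)_k^2\Bigr),\qquad c_k=M+\frac{b_k-b_{k-1}}{2h}\ge1 .$$

Here $\chi_k=\chi(t_k)$ and $b_k=b(t_k)$.

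The coefficient of $\varepsilon^2$ is $\kappa=M-\mu+nm^2$. It equals $1+nh$ in Example 1 and $M$ in Example 2. The unique stationary point is therefore $u=0$, $\beta=0$, $\varepsilon=-nhm/\kappa$. This proves (P1), and the stated errors follow from $\|\psi\|=2/\sqrt6$.

*Stability.* The vector $f=B_h(Z+W)-B_h(Z)$ is the gradient of $\kappa\varepsilon^2+Mn\beta^2+Q(u)$. By linearity, it suffices to show that $\|f\|\le1$ implies $\|W\|\le C$. We have

$$2\kappa\varepsilon=\langle f,\psi\rangle,\qquad 2Mn\beta=\langle f,\sigma\rangle,\qquad 2|u|^2\le2Q(u)=\langle f,u\rangle\le\sqrt N|u| .$$

Thus $\varepsilon,\beta=O(1)$ and $|u|^2\le Q(u)\le N$. It remains to bound $\|u\|$.

Write $Du=g+\theta\sigma+\theta'\psi$, where $\theta=\langle Du,\sigma\rangle/n=O(N)$. The partial sums of $\sigma$ are bounded, so

$$u_k=-h\sum_{j\ge k}(Du)_j=-h\sum_{j\ge k}(g_j+\theta'\psi_j)+O(1). \tag{10}$$

In Example 1, $|g|^2\le N$. The relation $u\perp\psi$ says that $(Du)_1=(Du)_2$, which gives $\theta'=O(\sqrt N)$. Hence (10) and the Cauchy–Schwarz inequality bound every $u_k$.

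In Example 2, (10) bounds $u_k$ for $t_k\ge\frac13$, where $\chi=1$ and $\psi=0$. The last term of $Q$ gives $|u_{k+1}-u_k|\le\sqrt2$ for $k=0,1,2$, which bounds $u_1,u_2,u_3$. At each remaining interior node,

$$\tfrac12f_k=c_ku_k+d_{k-1}(u_k-u_{k-1})+d_k(u_k-u_{k+1}),\qquad d_k=\frac{\chi_k+hb_k/2}{h^2}\ge0 .$$

If $\|u\|$ is attained at such a node, this equation gives $\|u\|\le\frac12$. So (P2) holds with $s=1$ in both examples. ∎
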